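# SHARP SCALING AND CURVATURE-FREE LINEAR RATES FOR INEXACT RIEMANNIAN FRANK–WOLFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the curvature of a manifold affects Frank–Wolfe on a geodesically strongly convex set. Fast rates for this method rest on a scaling inequality. The known intrinsic version needs an exact oracle, and in hyperbolic space it loses the factor $\zeta/\sinh\zeta$, where $\zeta$ is the diameter in units of the curvature radius. We prove a scaling inequality for every feasible target with the best possible factor, which is of order $1/(1+\zeta)$. For smooth convex objectives with nonvanishing gradient, we prove a second inequality that contains no curvature at all. With condition number $\mathcal K$, short steps then reduce the objective gap by a factor $\varepsilon$ in $O(\mathcal K\min\{\zeta+\log\frac1\varepsilon,\ \mathcal K\log\frac1\varepsilon\})$ iterations. The bound allows relative oracle errors and update errors of first order in the step size, and all iterates are feasible. Finally, we construct Hadamard manifolds on which this count is optimal for a constant-factor reduction. The curvature-free order $\mathcal K^2$ is necessary even with an exact oracle.

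## 1 INTRODUCTION

We consider the minimization of a smooth geodesically convex function over a strongly convex subset of a Riemannian manifold. Riemannian Frank–Wolfe selects a target by linear minimization in a tangent space and advances along the geodesic to it (Weber & Sra, 2023). In Euclidean space, suppose that the set has modulus $\alpha$ and that the objective is $L$-smooth with gradient norm at least $\nu>0$. The gap then contracts by a factor $\varepsilon$ within $O(\mathcal K\log\frac1\varepsilon)$ iterations, where $\mathcal K=1+L/(\alpha\nu)$ (Levitin & Polyak, 1966; Garber & Hazan, 2015). The proof uses a *scaling inequality*, which bounds the squared distance to the target by the Frank–Wolfe gap.

On a manifold, however, the oracle sees the set through a logarithm, which distorts it. Scieur et al. (2026) prove global linear convergence when a Riemannian scaling inequality holds. They deduce that inequality when every logarithmic image of the set is strongly convex, while geodesic strong convexity gives them only a version with an additive residual. Chen (2026) obtains fast open-loop rates from scaling inequalities.

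The closest work is Anonymous (2026), cited below as CF. Its main geometric result, Theorem 5.1, removes the residual for exact oracles and smooth logarithms. The price is a factor $m_{\log}$, the least singular value of the differential of the logarithm on the set. In hyperbolic space $m_{\log}=\zeta/\sinh\zeta$, so the resulting iteration bound is exponential in the diameter. CF also certifies inexact updates, with an allowed error that is quadratic in the step size. These results leave a question open.

*How much of the Euclidean linear rate survives curvature, oracle error, and update error?*

**Contributions.** First, we strengthen Theorem 5.1 of CF (Section 5). Our scaling inequality applies to all feasible targets and needs no smoothness assumption on the logarithm. Its factor is exactly optimal for each curvature bound and chord length. A second inequality uses the objective to dispense with curvature.

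Second, we improve the convergence theory (Sections 3 and 4). The exponential multiplier becomes an additive term of order $\mathcal K\zeta$. The same algorithm also has a global linear rate depending on $\mathcal K$ alone, to our knowledge the first such rate on general geodesically strongly convex sets. Both bounds allow inexact oracles and update errors linear in the step size.

Third, we prove lower bounds (Section 6). For a fixed positive relative oracle error and large $\mathcal K,\zeta$, the worst-case cost of a sevenfold reduction of the gap is $\Theta(\mathcal K\min\{\zeta,\mathcal K\})$.

Appendix A contains all proofs.

## 2 Setting and notation

Let $\mathcal M$ be a complete connected Riemannian manifold of finite dimension, with distance $d$ and closed balls $\overline B(z,r)$. We minimize $F$ over $\mathcal C\subset\mathcal M$ under the standing hypotheses of CF. The notion of strong convexity is due to Scieur et al. (2026).

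**Assumption 2.1** (feasible set). $\mathcal C$ is compact with diameter $D>0$. Exactly one minimizing geodesic $\gamma_{xy}:[0,1]\to\mathcal M$ joins any $x,y\in\mathcal C$, and for some $\alpha>0$,
$$\overline B\big(\gamma_{xy}(t),\ \alpha t(1-t)d^2(x,y)\big)\subseteq\mathcal C\qquad(x,y\in\mathcal C,\ 0\le t\le1).\tag{1}$$

We put $\operatorname{Log}_xy:=\dot\gamma_{xy}(0)$ and $\mathcal A_x:=\operatorname{Log}_x\mathcal C$. We fix $\kappa\ge0$ such that all sectional curvatures at points of $\mathcal C$ are at least $-\kappa$. Such a number exists by compactness. Let $\zeta:=\sqrt\kappa D$.

**Assumption 2.2** (objective). $F$ is $C^1$ near $\mathcal C$, and for some $L>0$,
$$0\le F(y)-F(x)-\langle\operatorname{grad}F(x),\operatorname{Log}_xy\rangle\le\tfrac L2d^2(x,y)\qquad(x,y\in\mathcal C).\tag{2}$$

Let $F^\star:=\min_{\mathcal C}F$, and let $\nu\ge0$ be a lower bound for $\|\operatorname{grad}F\|$ on $\mathcal C$. If $\nu>0$, the condition number is $\mathcal K:=1+L/(\alpha\nu)$.

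Given $x\in\mathcal C$, a direction $w\in T_x\mathcal M$, and a target $q\in\mathcal C$, the attained gap, the exact gap, and the oracle error are
$$g:=\langle w,\operatorname{Log}_xq\rangle,\qquad H:=\max_{y\in\mathcal C}\langle w,\operatorname{Log}_xy\rangle,\qquad\delta:=H-g.\tag{3}$$
For $w=-\operatorname{grad}F(x)$, convexity gives $H\ge F(x)-F^\star$.

Curvature enters through $\Lambda(r):=\sinh r/r$, with $\Lambda(0)=1$, and through
$$\mu(r):=\max_{0\le t\le1}\frac{t}{\Lambda(tr)}=\begin{cases}r/\sinh r,&r\le r_*,\\ c_*/r,&r\ge r_*.\end{cases}\tag{4}$$
Here $r_*=2\tanh r_*\approx1.915$ maximizes $r^2/\sinh r$, and $c_*\approx1.105$ is the maximum. The function $\mu$ is nonincreasing, $r\mu(r)$ is nondecreasing, $\mu(0)=1$, and $\mu(1)>\frac45$.

## 3 Certified updates with first-order error

At iteration $k$, an oracle returns $q_k\in\mathcal C$ for the direction $w_k=-\operatorname{grad}F(x_k)$. Let $g_k,H_k,\delta_k$ be as in (3), and put $d_k:=d(x_k,q_k)$ and $h_k:=F(x_k)-F^\star$.

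**Definition 3.1** (certified run). Fix $\theta\in[0,1)$. A sequence starting at $x_0\in\mathcal C$, with steps $\eta_k\in(0,1]$, is *certified* if $d(x_{k+1},\gamma_{x_kq_k}(\eta_k))\le\beta_k$ for all $k$, where
$$\beta_k:=\min\Big\{\alpha\eta_k(1-\eta_k)d_k^2,\ \ \theta\eta_k\max\Big\{\alpha\mu(\sqrt\kappa d_k)d_k^2,\ \frac{g_k}{\|w_k\|}\Big\}\Big\}.\tag{5}$$
The quotient is read as zero if $w_k=0$.

The first entry of the minimum is the feasibility budget of CF. The second replaces the tolerance $c\eta_k^2d_k^2$, $c\le\alpha$, used there. The ratio of (5) to the budget of CF is at least $\theta\mu(\zeta)(1-\eta_k)/\eta_k$. For $\theta>0$ and steps of order $1/k$, this ratio grows linearly in $k$.

Any smaller budget is admissible. In particular, an implementation that does not know $\kappa$ may replace the inner maximum by $\max\{g_k,0\}/\|w_k\|$.

**Lemma 3.2** (feasibility and one-step bound). *Under Assumptions 2.1 and 2.2, a certified run stays in $\mathcal C$ and satisfies*
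$$h_{k+1}\le h_k-\eta_k\Big[g_k-\theta\big(\sqrt{H_k}+\sqrt{\delta_k}\big)^2\Big]+2L\eta_k^2d_k^2.\tag{6}$$

## 4 Convergence of certified runs

We treat the additive oracle model of Jaggi (2013) and the relative model used by Lacoste-Julien & Jaggi (2013).

**Theorem 4.1** (rates under oracle and update errors). *Let Assumptions 2.1 and 2.2 hold, and consider a certified run.*

(i) Sublinear rate. *Put $\lambda:=(1-\theta)/2$. If $\eta_k=2/(\lambda k+2)$ and $\delta_k\le\bar\delta\eta_k$, then*
$$h_k\le\frac{4(2LD^2+\bar\delta/\lambda)}{\lambda(\lambda k+2)}\qquad(k\ge1).$$

(ii) Linear rates. *Suppose that $\nu>0$ and $\delta_k\le\rho H_k$ with $0\le\rho<1$. Put $\omega:=(1-\sqrt\rho)/(1+\sqrt\rho)$ and assume $\xi:=\omega-\theta>0$. Use the short step*
$$\eta_k=\min\Big\{1,\ \frac{\xi g_k}{4\omega Ld_k^2}\Big\},\tag{7}$$
*and stop if $g_k=0$, in which case $x_k$ is optimal. Then*
$$h_k\le h_0\,\min\Big\{\exp\Big(-\frac{\xi^2k}{16\mathcal K^2}\Big),\ \exp\Big(2\zeta-\frac{\xi^2k}{10\mathcal K}\Big)\Big\}.\tag{8}$$

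The first bound in (8) holds uniformly over all manifolds. The second is the Euclidean rate, up to a constant, after a delay of $20\mathcal K\zeta/\xi^2$ iterations. The step (7) attains both without knowing $\kappa$ or $\nu$. In comparison, Corollary 4.2 and Theorem 5.1 of CF give $O(\mathcal K\frac{\sinh\zeta}{\zeta}\log\frac1\varepsilon)$ iterations in hyperbolic space when oracle and updates are exact.

## 5 Geometry of logarithmic images and sharp scaling

Both preceding results follow from our main theorem.

**Theorem 5.1** (finite margins and scaling for all targets). *Let Assumption 2.1 hold, let $x,q\in\mathcal C$, and put $d:=d(x,q)$.*

(i) Finite margin. *For every $t\in[0,1]$, the set $\mathcal A_x$ contains the closed ball of $T_x\mathcal M$ with centre $t\operatorname{Log}_xq$ and radius*
$$\frac{\alpha t(1-t)d^2}{\Lambda(t\sqrt\kappa d)}.$$

(ii) Sharp scaling. *For every $w\in T_x\mathcal M$,*
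$$\alpha\,\mu(\sqrt\kappa d)\,\|w\|\,d^2\le\big(\sqrt H+\sqrt\delta\big)^2.\tag{9}$$

(iii) Curvature-free scaling. *If Assumption 2.2 holds, $\nu>0$, and $w=-\operatorname{grad}F(x)$, then*
$$\sigma_0d^2\le\big(\sqrt H+\sqrt\delta\big)^2,\qquad\sigma_0:=L+\alpha\nu-\sqrt{L(L+2\alpha\nu)}\ \ge\ \frac{\alpha\nu}{2\mathcal K}.\tag{10}$$

For an exact target, the right sides of (9) and (10) equal the Frank–Wolfe gap. Dividing (i) by $t$ and letting $t\to0$ recovers the tangent-cone margin of CF. Under the smooth-logarithm assumption of CF, the factor in (9) can be raised to $\max\{\mu(\sqrt\kappa d),m_{\log}\}$ (Remark A.3), so its scaling inequality is recovered as well.

CF applies its margin at the target, where the logarithm distorts most. Part (i) lets us work anywhere on the chord, and for long chords the best place is at distance $r_*/\sqrt\kappa$ from $x$. In hyperbolic space with $\zeta=20$, the factor improves from about $8\cdot10^{-8}$ to about $0.055$. No further improvement is possible.

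**Proposition 5.2** (optimality of $\mu$). *Fix $\kappa,d>0$ and $c>\mu(\sqrt\kappa d)$. Hyperbolic space of curvature $-\kappa$, in any dimension at least two, contains a set satisfying Assumption 2.1 for some $\alpha$, with the following property. There are $x,q\in\mathcal C$ at distance $d$ and $w\in T_x\mathcal M$ such that $q$ is the unique exact target and $H<c\,\alpha\|w\|d^2$.*

Geodesic strong convexity therefore does not imply the Riemannian scaling inequality of Scieur et al. (2026) with any universal loss in the modulus.

The example also explains the factor $\mu$ in (5). Take $F=\frac12d^2(\cdot,\operatorname{Exp}_xw)$. An update error of size $c\alpha\eta d^2$ along the gradient makes the step change $F$ by $\eta(c\alpha\|w\|d^2-H)+o(\eta)$, which is positive for small $\eta$.

## 6 Lower bounds

A sharp one-step inequality need not be tight along a trajectory. The next theorem shows that both $\mathcal K\zeta$ and $\mathcal K^2$ are real costs.

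**Theorem 6.1** (the cost of curvature). *Let $A\ge9$. In each case below there are a Hadamard manifold, a problem satisfying Assumptions 2.1 and 2.2, and a start $x_0$ such that $h_k\ge h_0/6>0$ for all $k\le n$.*

(i) Relative oracle. *Let $P\ge2A$, $0<\rho<1$, and $n=\lfloor\rho PA/84\rfloor\ge1$. The problem has $\mathcal K\le9P$ and $\zeta\le2A$. For a suitable oracle with $\delta_k\le\rho H_k$, the bound holds whenever each $x_{k+1}$ lies in the geodesic convex hull of $x_0,q_0,\dots,q_k$.*

(ii) Exact oracle. *Let $0<\underline\eta\le\frac14$ and $n=\lfloor A^2/36\rfloor$. The problem has $\mathcal K\le18A$. The bound holds for exact Riemannian Frank–Wolfe with any steps in $[\underline\eta,1-\underline\eta]\cup\{1\}$. If $\underline\eta\le1/(128n)$, this includes exact line search and the rule (7) with $\theta=\rho=0$. Moreover, $H_0/d_0^2$ is at most an absolute multiple of $\sigma_0$.*

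Given large upper bounds $\mathcal K$ and $\zeta$, take $P=\mathcal K/9$ and $A=\frac12\min\{\zeta,P\}$ in (i). A sevenfold reduction of the gap then needs $\Omega(\rho\,\mathcal K\min\{\zeta,\mathcal K\})$ iterations, which matches (8) for fixed $\rho$. Away steps and full correction do not help. Part (ii) shows that the exponent in $\mathcal K^2$ and the order of $\sigma_0$ are optimal for exact oracles too.

The construction starts from the simplex example of Jaggi (2013) and Lan (2013). We thicken the simplex to a strongly convex set and give the objective a steep slope in one extra direction. Negative curvature hides the thickness in that direction from the oracle. In (ii), increasing coordinate weights order the oracle's answers, a device that Grimmer & Liu (2026) use for Euclidean strongly convex sets. Criscitiello & Boumal (2022) prove curvature-dependent lower bounds in the different model of gradient queries.

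## 7 Conclusion and limitations

On a geodesically strongly convex set, a nonvanishing gradient gives Frank–Wolfe a global linear rate whatever the curvature. At worst, curvature squares the condition number, and a curvature bound confines its effect to an additive delay.

Our lower bounds concern a constant-factor reduction, use dimension proportional to the number of iterations, and query the oracle at gradients of iterates. We do not prove that $\mathcal K\zeta$ is necessary for exact oracles. When $\kappa=0$, as on rotation balls, the exact-oracle constant in (9) is the Euclidean one, and the gains concern oracle and update errors. Like CF, we presuppose feasible targets and valid bounds on the update error.

## A PROOFS

### A.1 Logarithmic images and a one-sided distortion bound

**Lemma A.1.** *Under Assumption 2.1, $\mathcal A_x$ is compact, $\operatorname{Log}_x(\operatorname{int}\mathcal C)$ is open, and $\alpha D\le1$.*

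*Proof.* If $y_j\to y$ in $\mathcal C$, every limit point of the bounded sequence $\operatorname{Log}_xy_j$ generates a minimizing geodesic to $y$. By uniqueness, $\operatorname{Log}_x$ is continuous, as observed in Lemma A.3 of CF. Thus $\mathcal A_x$ is compact. The map is injective, so invariance of domain gives the second claim.

Let $d(x,q)=D$. If $\alpha D>1$, then for small $t>0$ the ball (1) about $\gamma_{xq}(t)$ has $x$ in its interior. Then $\operatorname{Log}_qx$ is an interior point of $\mathcal A_q$ of norm $D$, which contradicts the definition of $D$. □

The usual Rauch bound on the distortion of $\operatorname{Exp}_x$ involves the longer of two vectors. Ahn & Sra (2020, Lemma 4.1) showed that either vector can be used, with a factor at least $\Lambda(2\sqrt\kappa\|a\|)$. The exact constant in (9) requires the following sharper form.

**Lemma A.2** (one-sided distortion). *For $a,b\in\mathcal A_x$,*
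$$d(\operatorname{Exp}_xa,\operatorname{Exp}_xb)\le\Lambda(\sqrt\kappa\|a\|)\,\|a-b\|.$$

*Proof.* *Reduction to the hyperbolic plane.* We use Toponogov's globalization theorem (Burago et al., 2001, Theorem 10.3.1) in its hinge form. In a compact geodesic space of local Alexandrov curvature at least $-\kappa'$, the ends of two minimizing segments from one point are no farther apart than for the hinge with the same lengths and angle in the plane of curvature $-\kappa'$.

This applies to $\mathcal C$ for every $\kappa'>\kappa$, because $\mathcal C$ is convex and the sectional curvature exceeds $-\kappa'$ near it. We may let $\kappa'\downarrow\kappa$ at the end. By scaling, it suffices to treat the plane of curvature $-1$.

*Expansion.* Put $s=\|a\|$, $r=\|b\|$, $u=|r-s|$, and $y=\Lambda(s)^2(\|a-b\|^2-u^2)\ge0$. We may assume $s>0$. By the law of cosines, the distance $\ell$ between the two exponentials satisfies
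$$\cosh\ell=\cosh u+\frac{\Lambda(r)}{2\Lambda(s)}\,y.\tag{11}$$
Let $\mathcal L(u):=\coth u-1/u=\sum_{j\ge1}2u/(u^2+j^2\pi^2)$. This function increases, and $\mathcal L(u)/u$ decreases from $\frac13$.

The power series $\Psi(z)=\cosh\sqrt z$ has positive coefficients, with $\Psi'(u^2)=\Lambda(u)/2$ and $\Psi''(u^2)=\Lambda(u)\mathcal L(u)/(4u)$. Since $\Lambda(s)^2\ge1+s^2/3$, we have $\Lambda(s)^2\|a-b\|^2\ge u^2+s^2u^2/3+y$. Taylor expansion at $u^2$ gives
$$\cosh\big(\Lambda(s)\|a-b\|\big)\ge\cosh u+\frac{\Lambda(u)}2\Big[y+\frac{s^2u^2}3+\frac{\mathcal L(u)}{4u}y^2\Big].\tag{12}$$
If $r\le s$, the right side is at least $\cosh u+y/2\ge\cosh\ell$, and we are done.

*The case $r=s+u>s$.* The addition formula for $\sinh$ yields
$$\frac{\Lambda(r)}{\Lambda(s)}=\Lambda(u)(1+suM),\qquad M:=\frac{\mathcal L(s)+\mathcal L(u)}{s+u}.$$
By the arithmetic–geometric mean inequality, the last two terms in the bracket of (12) sum to at least $suy\sqrt{\mathcal L(u)/(3u)}$. In view of (11), it remains to show that $M\le\sqrt{\mathcal L(u)/(3u)}$.

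If $s\ge u$, this follows from $M\le\mathcal L(u)/u\le\frac13$. If $s<u$, we use $s\ge3\mathcal L(s)$. The function $z\mapsto(z+\mathcal L(u))/(3z+u)$ is nondecreasing because $u\ge3\mathcal L(u)$, so
$$M\le\frac{\mathcal L(s)+\mathcal L(u)}{3\mathcal L(s)+u}\le\frac{2\mathcal L(u)}{3\mathcal L(u)+u}\le\sqrt{\frac{\mathcal L(u)}{3u}}.\qquad\square$$

### A.2 Proof of Theorem 5.1

Assume $d>0$ and $0<t<1$, the other cases being trivial. Put $a=t\operatorname{Log}_xq$, $z=\operatorname{Exp}_xa$, and $r=\alpha t(1-t)d^2$, so that $\overline B(z,r)\subseteq\mathcal C$.

*Part (i).* Suppose that some $a'\notin\mathcal A_x$ satisfies $\|a'-a\|<r/\Lambda(t\sqrt\kappa d)$. Let $b$ be the first point of $\partial\mathcal A_x$ on the segment from $a$ to $a'$. Then $b\in\mathcal A_x$, and Lemma A.2 gives $d(z,\operatorname{Exp}_xb)<r$. Hence $\operatorname{Exp}_xb\in\operatorname{int}\mathcal C$. By Lemma A.1, $b$ is interior to $\mathcal A_x$, a contradiction. So $\mathcal A_x$ contains the open ball, and also its closure.

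*Two bounds along the chord.* As in the Euclidean proof of scaling, we maximize $\langle w,\cdot\rangle$ over the ball in (i). This gives
$$H-tg\ge(1-t)\varphi_1(t)d^2,\qquad\varphi_1(t):=\frac{\alpha\|w\|t}{\Lambda(t\sqrt\kappa d)}.$$

In the setting of (iii), fix $0<\nu'<\nu$ and let $y$ minimize $F+\nu'd(z,\cdot)$ on $\mathcal C$. The point $y$ is not interior, since a short move along $-\operatorname{grad}F(y)$ would lower this function. Hence $d(z,y)\ge r$, and $F(z)\ge F(y)+\nu'r$. Letting $\nu'\uparrow\nu$ and using (2),
$$F^\star+\nu r\le F(z)\le F(x)-tg+\tfrac L2t^2d^2.$$
Since $F(x)-F^\star\le H$, we obtain
$$H-tg\ge(1-t)\varphi_2(t)d^2,\qquad\varphi_2(t):=\alpha\nu t-\frac{Lt^2}{2(1-t)}.$$

*Parts (ii) and (iii).* Substituting $g=H-\delta$ turns each bound into $H+\frac t{1-t}\delta\ge\varphi_i(t)d^2$. Both ratios $\varphi_i(t)/t$ are nonincreasing. Applying the bound at $\tau t$, with $0<\tau<1$, therefore gives $H+\frac\tau{1-\tau}\delta\ge\tau\varphi_i(t)d^2$. Consequently
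$$d^2\sup_{0<t<1}\varphi_i(t)\le\inf_{0<\tau<1}\Big(\frac H\tau+\frac\delta{1-\tau}\Big)=\big(\sqrt H+\sqrt\delta\big)^2.$$
By (4), $\sup\varphi_1=\alpha\|w\|\mu(\sqrt\kappa d)$. At $1-t=\sqrt{L/(L+2\alpha\nu)}$, the function $\varphi_2$ takes the value
$$\sigma_0=\frac{\alpha^2\nu^2}{L+\alpha\nu+\sqrt{L(L+2\alpha\nu)}}\ge\frac{\alpha^2\nu^2}{2(L+\alpha\nu)}=\frac{\alpha\nu}{2\mathcal K}.\qquad\square$$

*Remark A.3.* Suppose that the logarithms are smooth near $\mathcal C$, with singular values at least $m_{\log}>0$ on $\mathcal C$. The segment $[a,b]$ in part (i) lies in $\mathcal A_x$, so $d(z,\operatorname{Exp}_xb)\le\|a-b\|/m_{\log}$. The same proof then works with $\varphi_1(t)=\alpha m_{\log}\|w\|t$.

### A.3 Proof of Proposition 5.2

Here and in Section A.5, $\varepsilon$ is a small thickness parameter. The next lemma adapts the classical sublevel-set argument (Vial, 1983).

**Lemma A.4** (thickening a convex set). *Let $\mathcal M$ be a Hadamard manifold, and let $Z\subseteq\overline B(o,R)$ be closed, convex, and nonempty. The compact set*
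$$Z_\varepsilon:=\{p:\operatorname{dist}(p,Z)\le\varepsilon(R^2-d^2(o,p))\}$$
*contains $Z$, lies in $\overline B(o,R)$, and satisfies (1) with $\alpha=\varepsilon/(1+2\varepsilon R)$.*

*Proof.* The inclusions are immediate. Let $f=\operatorname{dist}(\cdot,Z)+\varepsilon(d^2(o,\cdot)-R^2)$. On a Hadamard manifold, $\operatorname{dist}(\cdot,Z)$ is convex and $d^2(o,\cdot)$ is $2$-strongly convex. Thus $f(\gamma(t))\le-\varepsilon t(1-t)\ell^2$ on every chord $\gamma$ of $Z_\varepsilon$ of length $\ell$. The function $f$ vanishes on $\partial Z_\varepsilon$ and is $(1+2\varepsilon R)$-Lipschitz on $\overline B(o,R)$. Hence $\operatorname{dist}(\gamma(t),\partial Z_\varepsilon)\ge\alpha t(1-t)\ell^2$. □

*Proof of Proposition 5.2.* Scale to $\kappa=1$. Let $Z$ be a segment from $x$ to $q$ of length $d$, with midpoint $o$. Take $R=d/2$, $\varepsilon<1/(2d)$, and $\mathcal C=Z_\varepsilon$, so that $\alpha=\varepsilon/(1+\varepsilon d)$.

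Project $p\in\mathcal C$ to the line through $Z$. Let $s$ be the arclength coordinate of the foot, measured from $x$, and let $y$ be the distance from $p$ to the foot. Projection is nonexpansive, so $|s-R|\le d(o,p)\le R$. Therefore
$$0\le s\le d,\qquad y\le\varepsilon s(d-s),\qquad s\le r:=d(x,p)\le s+\varepsilon d(d-s).$$
If $\vartheta$ is the angle at $x$ between $p$ and $q$, then $\sinh y=\sinh r\sin\vartheta$. The component of $\operatorname{Log}_xp$ orthogonal to $e_1:=\operatorname{Log}_xq/d$ thus has norm
$$\frac{\Lambda(y)\,y}{\Lambda(r)}\le\varepsilon\Lambda(\varepsilon d^2)\,\frac{s}{\Lambda(s)}\,(d-s)\le\varepsilon\Lambda(\varepsilon d^2)\,d\,\mu(d)\,(d-s).$$
Choose a unit vector $e_2\perp e_1$, and put
$$w=\sigma e_1+e_2,\qquad\sigma=\frac{\varepsilon\Lambda(\varepsilon d^2)\,d\,\mu(d)}{1-2\varepsilon d}.$$
Then $\langle w,\operatorname{Log}_xp\rangle\le\sigma r+\sigma(1-2\varepsilon d)(d-s)\le\sigma d-\sigma\varepsilon d(d-s)$. Since $s=d$ forces $p=q$, the unique exact target is $q$, and $H=\sigma d$. As $\varepsilon\to0$, the ratio $H/(\alpha\|w\|d^2)$ tends to $\mu(d)$. □

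### A.4 Proofs of Lemma 3.2 and Theorem 4.1

We first record a standard consequence of (2).

**Lemma A.5.** *The function $\|\operatorname{grad}F\|$ is $L$-Lipschitz on $\mathcal C$.*

*Proof.* Let $p\in\operatorname{int}\mathcal C$ and $f=F\circ\operatorname{Exp}_p$. On a normal-coordinate ball of radius $r$, the metric is $I+O(r^2)$ and the Christoffel symbols are $O(r)$. The geodesic from $a$ to $b$ in this ball therefore has initial coordinate velocity $b-a+O(r|b-a|^2)$ and length $(1+O(r))|b-a|$. By (2),
$$|f(b)-f(a)-Df(a)(b-a)|\le\tfrac12(L+O(r))|b-a|^2.$$
Mollifications of $f$ inherit this bound, so their Hessians have norm at most $L+O(r)$. Hence $Df$ is $(L+O(r))$-Lipschitz near $0$.

Since $\|\operatorname{grad}F(\operatorname{Exp}_pa)\|=|Df(a)|+O(|a|^2)$, the pointwise Lipschitz constant of $\|\operatorname{grad}F\|$ at $p$ is at most $L$. By (1), a nontrivial chord lies in $\operatorname{int}\mathcal C$ apart from its ends. Integrating along it and using continuity at the ends proves the claim. □

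In the next two proofs we omit the index $k$ where possible.

*Proof of Lemma 3.2.* Feasibility follows by induction from (1) and (5). Let $z=\gamma_{xq}(\eta)$ and $e=d(x_{k+1},z)$. Using (2) twice and Lemma A.5,
$$F(x_{k+1})\le F(z)+(\|w\|+L\eta d)e+\tfrac L2e^2\le F(x_k)-\eta g+\|w\|e+\tfrac L2(\eta d+e)^2.$$
By Lemma A.1, $e\le\alpha\eta d^2\le\eta d$. By (5), (9), and $g\le H$, we also have $\|w\|e\le\theta\eta(\sqrt H+\sqrt\delta)^2$. These bounds give (6). □

*Proof of Theorem 4.1(i).* From $2\theta\sqrt{H\delta}\le\lambda H+\theta^2\delta/\lambda$ we get
$$g-\theta(\sqrt H+\sqrt\delta)^2\ge\lambda H-\frac{1+\theta^2}{2\lambda}\,\delta\ge\lambda h_k-\frac\delta\lambda.$$
With $Q:=2LD^2+\bar\delta/\lambda$, inequality (6) yields $h_{k+1}\le(1-\lambda\eta_k)h_k+Q\eta_k^2$.

We show by induction that $h_k\le2Q\eta_k/\lambda$ for $k\ge1$. Since $\eta_0=1$, we have $x_1=q_0$, so $h_1\le\bar\delta+LD^2/2\le Q\le2Q\eta_1/\lambda$. The inductive step is
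$$h_{k+1}\le\frac{2Q}\lambda\,\eta_k\Big(1-\frac{\lambda\eta_k}2\Big)\le\frac{2Q}\lambda\cdot\frac{\eta_k}{1+\lambda\eta_k/2}=\frac{2Q}\lambda\,\eta_{k+1}.\qquad\square$$

*Proof of Theorem 4.1(ii).* Put $U=(\sqrt H+\sqrt\delta)^2$. The identity $g=(\sqrt H-\sqrt\delta)(\sqrt H+\sqrt\delta)$ and the bound $\delta\le\rho H$ give $g\ge\omega U$. By convexity and Theorem 5.1,
$$U\ge\max\big\{h_k,\ \sigma_0d^2,\ \alpha\nu\mu(\sqrt\kappa d)d^2\big\}.\tag{13}$$
In particular, $g=0$ implies $h_k=0$.

Now let $g>0$. By (6) and (7), $h_k-h_{k+1}\ge\frac\xi\omega\eta g-2L\eta^2d^2\ge\frac\xi{2\omega}\eta g$. If $\eta=1$, the decrease is at least $\xi h_k/2$. Otherwise
$$h_k-h_{k+1}\ge\frac{\xi^2U^2}{8Ld^2}.\tag{14}$$

*The curvature-free bound.* By (13), $U^2\ge h_k\sigma_0d^2$. Also $\sigma_0/L\ge1/(2\mathcal K^2)$. Every step therefore multiplies the gap by at most $1-\xi^2/(16\mathcal K^2)$.

*The delayed Euclidean bound.* Call a step *far* if $\eta<1$ and $\sqrt\kappa d>1$. A step that is not far has either $\eta=1$ or $U^2\ge\frac45\alpha\nu d^2h_k$. In both cases it multiplies the gap by at most $1-\xi^2/(10\mathcal K)$. Far steps occur only if $\kappa>0$, and it remains to count them.

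Put $h_*:=4\alpha\nu D/(5\sqrt\kappa)$. Since $r\mu(r)\ge\frac45$ for $r\ge1$, a far step has $U/d\ge\max\{h_k,h_*\}/D$. Consider the increasing potential
$$\Phi(h):=\frac{8LD^2}{\xi^2}\int_0^h\frac{du}{\max\{u,h_*\}^2}\ \le\ \frac{16LD^2}{\xi^2h_*}\ \le\ \frac{20\mathcal K\zeta}{\xi^2}.$$
No step increases $\Phi(h_k)$. Because the integrand is nonincreasing, (14) shows that each far step lowers it by at least $1$. Hence at least $k-20\mathcal K\zeta/\xi^2$ of the first $k$ steps are not far, which gives the second bound in (8). □

### A.5 Proof of Theorem 6.1

Put $m=4n$. Fix $P\ge2A$, a number $0<W\le1/A$, and $b\in\mathbb R^m$ with $0\le b_i\le P/(4m)$. The last two are specified in steps (6) and (7). The parameter $\varepsilon>0$ is chosen last and is sufficiently small. Constants in $O(\cdot)$ may depend on $A,P,m,W$, but not on $\varepsilon$ or on the points considered.

**(1) The manifold.** For $(s,y)\in\mathbb R^m\times\mathbb R$, write $Y=y/\varepsilon$. We use the metric
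$$\psi(y)^2|ds|^2+dy^2,\qquad\psi(y):=\big(\cosh(Y/W)\big)^{\varepsilon^2AW}.$$
It dominates the Euclidean metric, so it is complete. Its sectional curvatures are convex combinations of $-(\psi'/\psi)^2$ and $-\psi''/\psi$, where
$$\frac{\psi'}\psi=\varepsilon A\tanh\frac YW,\qquad\frac{\psi''}\psi=\frac AW\operatorname{sech}^2\frac YW+\varepsilon^2A^2\tanh^2\frac YW.$$
The manifold is therefore Hadamard, and we may take $\kappa=A/W$. Also $1\le\psi\le\exp(\varepsilon^2A|Y|)$. Geodesics obey
$$\psi^2\dot s=\text{const},\qquad\ddot Y=A\tanh(Y/W)\,\psi^2|\dot s|^2.\tag{15}$$
In particular, the hyperplane $y=0$ is flat and totally geodesic. We identify it with $\mathbb R^m$.

Along a geodesic of speed $\ell$, (15) gives $|\ddot Y|\le A\ell^2$ and $|\ddot s|,|\ddot y|\le\varepsilon A\ell^2$. Where $|s|\le1$ and $|Y|\le1$, it follows that, up to errors $O(\varepsilon)\ell^2$,
$$(|s|^2)''=2|\dot s|^2,\qquad(y^2)''=2\dot y^2,\qquad|\dot s|^2+\dot y^2=\ell^2.\tag{16}$$

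**(2) The feasible set.** Let $\Delta=\operatorname{conv}\{e_1,\dots,e_m\}$. Let $\Delta_\varepsilon$ be its thickening from Lemma A.4, with $o=0$ and $R=1$. Define
$$\mathcal C:=\Delta_\varepsilon\cap\{f\le0\},\qquad f:=|Y|+\frac A4(y^2-|s|^2)-\frac3A.$$
Then $\Delta\subseteq\mathcal C$ and $D\le2$. For $(s,y)\in\Delta_\varepsilon$, let $\bar s$ be the Euclidean projection of $s$ onto $\Delta$, and put $\chi:=1-|s|^2\ge0$. Comparison with the Euclidean metric gives
$$|Y|\le\chi,\qquad|s-\bar s|\le\varepsilon\chi.\tag{17}$$

We verify (1) with $\alpha=\varepsilon/2$. Let $\gamma(t)=(s(t),y(t))$ be a geodesic of length $\ell$ with ends in $\mathcal C$. It lies in $\Delta_\varepsilon$. We claim that
$$\Theta(t):=f(\gamma(t))+t(1-t)\ell^2\le0.$$

The ends of $\gamma$ are within $\varepsilon$ of points $u_0,u_1\in\Delta$. The distance between two geodesics is convex, so $\gamma(t)$ is within $\varepsilon$ of $u_t=(1-t)u_0+tu_1$. Nonnegativity of the coordinates gives $|u_0-u_1|^2\le|u_0|+|u_1|$ and $|u_t|\ge\max\{(1-t)|u_0|,t|u_1|\}$. Hence $t(1-t)|u_0-u_1|^2\le|u_t|$, and so $t(1-t)\ell^2\le|s(t)|+O(\varepsilon)$.

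At times with $|Y|\le W$, this yields
$$\Theta\le W+\Big(|s|-\frac A4|s|^2\Big)-\frac3A+O(\varepsilon)\le-\frac1A+O(\varepsilon)<0.$$
At times with $|Y|>W$, equations (15) and (16), together with $\tanh1>\frac34$ and $A\ge9$, give
$$\Theta''\ge\frac{3A}4|\dot s|^2+\frac A2(\dot y^2-|\dot s|^2)-2\ell^2-O(\varepsilon)\ell^2\ge\Big(\frac A4-2-O(\varepsilon)\Big)\ell^2\ge0.$$
Thus $\Theta$ is convex on each component of $\{t:|Y|>W\}$. It is nonpositive at the ends of each component, where $t\in\{0,1\}$ or $|Y|=W$. This proves the claim.

By Lemma A.4, the ball of radius $\frac\varepsilon2t(1-t)\ell^2$ about $\gamma(t)$ lies in $\Delta_\varepsilon$. There $f$ is Lipschitz with constant $1/\varepsilon+A/2\le2/\varepsilon$. The claim therefore places the ball in $\mathcal C$.

**(3) The objective.** Let
$$F(s,y):=Y+\frac P2(|s|^2+y^2)+\langle b,s\rangle.$$
Along a chord of $\mathcal C$ we have $F''=\ddot Y+(P+O(\varepsilon))\ell^2$. This lies in $[0,2P\ell^2]$, because $|\ddot Y|\le\frac P2\ell^2$. Also $\partial_yF=1/\varepsilon+Py\ge1/(2\varepsilon)$. We take $L=2P$ and $\nu=1/(2\varepsilon)$. Then $\alpha\nu=\frac14$ and $\mathcal K=1+8P\le9P$.

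**(4) Sparse iterates are suboptimal.** Let $x_0=\frac1n\sum_{i\le n}e_i$, so that $F(x_0)\le9P/(4m)$. The barycentre of $\Delta$ shows that $F^\star\le3P/(4m)$.

Suppose that $x_k\in\Delta$ has at most $2n$ nonzero coordinates. Then $F(x_k)\ge P/m$. Hence $h_k\ge P/(4m)$ and $h_0\le h_k+5P/(4m)\le6h_k$. It therefore suffices to show that the first $n$ oracle answers are vertices of $\Delta$.

**(5) The linear model on the simplex.** Fix $x\in\Delta$ and an index $j$ at which its coordinate $x^{(j)}$ vanishes. Note that $|x|^2\ge1/m$. For $p=(s,y)\in\mathcal C$, write
$$\operatorname{Log}_xp=(v,\varepsilon V),\qquad I:=\langle x,\bar s\rangle\ge0,\qquad\phi(p):=\langle\operatorname{grad}F(x),\operatorname{Log}_xp\rangle=\langle Px+b,v\rangle+V.$$
Along $\gamma_{xp}$, equation (15) shows that $Y(t)$ keeps the sign of $V$ and that $|Y(t)|$ is convex. Hence $t|V|\le|Y(t)|\le|Y(1)|\le\chi$, where $\chi$ is evaluated at $p$.

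Moreover $s-x=v\int_0^1\psi^{-2}dt$. Thus $|v|\ge|s-x|$, and (17) gives $v=\bar s-x+O(\varepsilon\chi)$. Therefore
$$\phi(p)-\phi(e_j)=PI+\langle b,\bar s\rangle-b_j+V+O(\varepsilon\chi).\tag{18}$$

We next bound $V$. By Taylor's formula and (15),
$$|Y(1)|\ge|V|+(1-O(\varepsilon))A|s-x|^2J(|V|/W),\qquad J(z):=\int_0^1(1-t)\tanh(tz)\,dt.$$
On $[0,\infty)$, the function $J$ is increasing and concave, with $J(0)=0$ and $J(20)\ge\frac12(\frac{19}{20})^2\tanh1>\frac13$. Consequently
$$|Y(1)|\ge|V|+\frac A3|s-x|^2\min\Big\{1,\frac{|V|}{20W}\Big\}.$$

*If $|V|\ge20W$,* we use $f(p)\le0$, which implies $|Y(1)|\le\frac A4|s|^2+\frac3A$. Expanding $|s-x|^2$ and using $2A/3\le P/2$ gives
$$|V|\le\frac3A-\frac A{3m}+\frac P2I+O(\varepsilon\chi).\tag{19}$$

*If $|V|<20W$,* we use $|Y(1)|\le\chi$ and obtain
$$|V|\,|s-x|^2\le60W\chi/A.\tag{20}$$

**(6) Proof of part (i).** Take $W=1/A$ and $b=0$. Then $\kappa=A^2$ and $\zeta\le2A$. In both cases of step (5), $|V|\le20/A+PI/2+O(\varepsilon)$. By (18), the target $e_j$ has oracle error at most $21/A$. Its attained gap is $P|x|^2$, so $H\ge P/m$. Since $m\le\rho PA/21$, we get $\delta\le\rho H$.

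The oracle may thus return a vertex whenever the iterate has a zero coordinate. By induction, $x_k\in\Delta$ has at most $n+k$ nonzero coordinates for $k\le n$. Step (4) completes the proof.

**(7) Proof of part (ii).** Take
$$P=2A,\qquad\tau=\frac{\underline\eta^{\,n}}{2m},\qquad\beta=\frac{P\tau}{2m},\qquad b_i=\beta i,\qquad W=\min\Big\{\frac1A,\frac\beta{120m}\Big\}.$$
Suppose that the nonzero coordinates of $x\in\Delta$ are at least $\tau$, and let $j$ be the least index with $x^{(j)}=0$. We show that $e_j$ is the unique exact target.

For every $i\ne j$ we have $\frac P2x^{(i)}+b_i-b_j\ge\beta$. Indeed, either $x^{(i)}=0$ and $i>j$, or $\frac P2x^{(i)}\ge\beta m$. Hence (18) gives
$$\phi(p)-\phi(e_j)\ge\beta(1-\bar s_j)+\frac P2I-|V|-O(\varepsilon\chi).\tag{21}$$
We claim that $|V|\le\frac P2I+\frac\beta6\chi+O(\varepsilon\chi)$. There are three cases.

- If $|V|\ge20W$, the claim follows from (19), because $m\le A^2/9$.
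- If $|V|<20W$ and $I\ge1/(4m)$, then $|V|<20W\le P/(8m)\le PI/2$.
- If $|V|<20W$ and $I<1/(4m)$, then $|s-x|^2\ge|x|^2-2I-2\varepsilon\ge1/(3m)$. Now (20) gives $|V|\le20mW\chi\le\beta\chi/6$.

By (17), $\chi\le2(1-|s|)\le2(1-\bar s_j+\varepsilon\chi)$, so $\chi\le3(1-\bar s_j)$. For small $\varepsilon$, (21) therefore yields
$$\phi(p)-\phi(e_j)\ge\tfrac\beta3(1-\bar s_j).$$
If $\bar s_j=1$, then $\chi=0$ and $p=e_j$. This proves uniqueness.

With the permitted steps, induction now shows that for $k\le n$ the iterate $x_k\in\Delta$ has at most $n+k$ nonzero coordinates, each at least $\underline\eta^{\,k}/n\ge\tau$. Step (4) gives the lower bound.

At these iterates, $d_k^2=1+|x_k|^2$ and $\big|g_k-P|x_k|^2\big|\le P/(4m)$. The line-search step $g_k/(Pd_k^2)$ thus lies in $[\frac1{4m},\frac34]$. The step (7) with $\theta=\rho=0$ is one eighth of it. Both are permitted when $\underline\eta\le1/(32m)=1/(128n)$.

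Finally, $n\ge A^2/72$ gives $H_0/d_0^2\le2P/n\le288/A$, whereas (10) gives $\sigma_0\ge1/(8\mathcal K)\ge1/(144A)$. □
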